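# Consensus Error as Exploration in Distributed Fractional Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed fractional Bayesian algorithm of Yang, Lei, Wen and Hong when some decisions fail to identify the unknown parameter. The agents may then settle in a trap, that is, a suboptimal decision whose feedback confirms a wrong belief. We ask whether the consensus error of distributed gradient descent can supply the missing exploration. We prove that it can, with no change to the algorithm, and we find the sharp condition on the stepsize $\alpha_t$. Under a generic nondegeneracy condition, the decisions converge almost surely to the true optimum whenever $\liminf t\alpha_t^2\,\log\log t/\log\log\log t$ exceeds an explicit constant. This holds in every dimension and for every finite parameter set. The constant does not depend on the mixing matrix, and it is exact for two candidate parameters. In that case the agents are trapped with positive probability below the threshold, and under exact averaging this happens for every admissible stepsize.

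## I. Introduction

### A. Backgrounds and Motivations

A network that optimizes a model while still learning it chooses its own data. Yang, Lei, Wen and Hong [1] proposed an algorithm for this situation in which one sequence $\alpha_t$ serves both as the exponent of the likelihood and as the gradient stepsize. They showed convergence to the true optimum for $\alpha_t$ of order $1/t$, provided that every false parameter can be told from the true one at *every* decision.

This requirement fails as soon as the true and a false cost function cross at a point common to all agents. It fails at $x=0$ in the quadratic experiment of [1]. A single myopic learner is known to stall at such crossings [2], [3].

A network, however, has a resource that a single learner lacks. Agents with different costs never quite agree, so they sample at slightly different points. This spread vanishes with the stepsize, and [1] treats it as an error to be bounded. We ask: *can the consensus error replace the identifiability assumption, and how slowly must the stepsize decay for it to do so?*

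### B. Problem Formulation and Challenges

There are $N$ agents and a finite set $\Theta=\{\theta_1,\dots,\theta_M\}$. We label the unknown true parameter $\theta_*=\theta_1$. The agents seek
$$x_*=\arg\min_{x\in\mathbb R^d}J(x,\theta_*),\qquad J=\frac1N\sum_{i=1}^NJ_i .$$
At time $t$, agent $i$ observes $y_{i,t}=J_i(x_{i,t},\theta_*)+\sigma\xi_{i,t}$, where the $\xi_{i,t}$ are independent standard normal variables. The corresponding likelihood is $f_i(y\mid x,\theta)$.

For a belief $q$, let $F_i(x,q)=\sum_\theta q(\theta)J_i(x,\theta)$, let $F=\frac1N\sum_iF_i$, and let $x^*(q)$ minimize $F(\cdot,q)$. For $m\ge2$ put
$$D_{im}(x)=\frac{J_i(x,\theta_m)-J_i(x,\theta_1)}{\sigma},\qquad S(x)=\{m\ge2: D_{im}(x)=0\text{ for all }i\}.$$
The assumption in [1] forces $S(x)=\emptyset$ for all $x$. We drop it.

The main example is **shared uncertainty**, $J_i(x,\theta)=h_i(x)+g(x,\theta)$. Here all agents are blind at the same decisions, so pooling their likelihoods does not restore identifiability.

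Three difficulties arise. First, the disagreement carries little information. A spread of order $\alpha_t$ gives a KL divergence of order $\alpha_t^2$, which the fractional update multiplies by $\alpha_t$. Counting this information therefore requires $\sum\alpha_t^3=\infty$, which turns out to be far too strong. Second, the noise in the beliefs vanishes at a trap, so the usual nonconvergence theorems of stochastic approximation do not apply. Third, the decisions lag behind the beliefs, and the lag must be compared with a distance that itself tends to zero.

### C. Related Works

Incomplete learning at an uninformative action is a classical phenomenon [2], [4]. Harrison, Keskin and Zeevi [3] established it for myopic Bayesian pricing with two hypotheses, and removed it by keeping prices away from the uninformative one. Kaji, Kandori and Yamamoto [5] recently showed that it is generic for a single Gaussian learner with a smooth policy. Wu, Amin and Ozdaglar [6] proved that best responses driven by a common Bayesian belief converge to self-confirming points. Our Theorem 1 is the analogue of their result for the log-linear pooling of [7] and uses the same kind of martingale argument.

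The consensus error of decentralized gradient descent is of the order of the stepsize [8], and first-order expansions of it are given in [9]. Wang and Johansson [10] use it to find flatter minima. Heterogeneous agents can also explore for one another in bandits and reinforcement learning [11], [12]. There the agents pursue different optima, whereas ours converge to a single decision.

Technically, a trap with two candidates is a touchpoint in the sense of Pemantle [13]. For quadratic drift and noise variance bounded below, Karatapanis [14] found the critical stepsize $t^{-3/4}$. Our noise degenerates at the trap, which produces a different threshold. The comparison of a growing barrier with the available time is familiar from simulated annealing [15]. Table I summarizes the closest results.

**Table I.** Comparison with earlier work.

| Work | Identifiability | Exploration | Conclusion |
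|---|---|---|---|
| [1] | At every decision | Not needed | Optimum for $\alpha_t$ of order $1/t$ |
| [6] | May fail | None | Self-confirming limit |
| [3] | Fails at one price | Imposed | Modified policy learns |
| This paper | May fail | Consensus error | Sharp stepsize threshold |

### D. Main Contribution

Write $\gamma(t)=\log\log t/\log\log\log t$.

1. We attach an explicit constant $B$ to each nondegenerate trap. If the disagreement exposes the trap and $\liminf t\alpha_t^2\gamma(t)>1/B$, the trap is almost surely avoided (Theorem 2).
2. For $M=2$ we prove that the trap is reached with positive probability if $\limsup t\alpha_t^2\gamma(t)<1/B$. Under exact averaging, it is reached with positive probability for every admissible stepsize (Theorem 3).
3. We deduce that, for any mixing matrix other than exact averaging, the stepsize $\alpha_t\sim a/\sqrt t$ with any $a>0$ solves almost every problem with shared uncertainty (Lemma 5 and Theorem 4).

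## II. Algorithm and Assumptions

### A. Algorithm Design

We use the algorithm of [1] unchanged.

**Algorithm 1.** Start from uniform beliefs and deterministic decisions $x_{i,0}$. For $t\ge0$, each agent observes $y_{i,t}$ and updates
$$q_{i,t+1}(\theta)\propto\prod_j\big[q_{j,t}(\theta)\,f_j(y_{j,t}\mid x_{j,t},\theta)^{\alpha_t}\big]^{w_{ij}},\tag{1}$$
$$x_{i,t+1}=\sum_jw_{ij}\big[x_{j,t}-\alpha_t\nabla F_j(x_{j,t},q_{j,t+1})\big].\tag{2}$$

### B. Assumptions

The following assumptions hold throughout.

**Assumption 1 (Mixing Matrix).** $W=[w_{ij}]$ is nonnegative and doubly stochastic, and $\tilde W=W-\frac1N\mathbf 1\mathbf 1^T$ has spectral norm $\rho<1$.

**Assumption 2 (Cost Functions).** Each $J_i(\cdot,\theta)$ is $C^2$, with $\mu I\preceq\nabla^2J_i\preceq LI$ and $\mu>0$.

**Assumption 3 (Stepsizes).** We have $0<\alpha_t\le1$ and $\sum\alpha_t=\infty$. Moreover, $\varepsilon_t=\alpha_t/\alpha_{t+1}-1$ satisfies $t\varepsilon_t\to p\in(0,1]$.

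Thus $\alpha_t=t^{-p+o(1)}$, and $\alpha_t$ is eventually decreasing. For $\alpha_t\le1/L$, a gradient step is a contraction with factor $1-\mu\alpha_t$.

### C. Traps

A **trap** is a pair $(x^\circ,q^\circ)$ such that $x^\circ=x^*(q^\circ)\ne x_*$, $q^\circ(\theta_1)>0$, and
$$S:=\{m\ge2:q^\circ(\theta_m)>0\}\subseteq S(x^\circ).$$
At a trap we use the following notation.

- $A_i$ is the matrix with columns $\nabla D_{im}(x^\circ)$, $m\in S$, and $A=\frac1N\sum_iA_i$.
- $H=\nabla^2F(x^\circ,q^\circ)$ and $\Sigma=\operatorname{diag}(q^\circ_S)-q^\circ_S(q^\circ_S)^T$. Both are positive definite.
- $G$ is the matrix with rows $\nabla F_i(x^\circ,q^\circ)^T$, so $\mathbf 1^TG=0$.
- $v=-(I-\tilde W)^{-1}WG$, with rows $v_i^T$. This will be the limiting shape of the consensus error.

The trap is **regular** if $S=S(x^\circ)$ and $A$ has full column rank. It is **exposed** if, for some $m_0\in S$,
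$$2c_0:=\min_{a\in\mathbb R^d}\sum_i\big(\nabla D_{im_0}(x^\circ)^T(a+v_i)\big)^2>0.\tag{3}$$
In words, no translate of the formation $v$ leaves all agents blind to first order.

For a regular trap define
$$\Gamma_i=\sigma A_i^TH^{-1}A\Sigma,\qquad B=\min_{z\ne0}\frac1{N^2}\sum_i\Big(\frac{z^T\Sigma\Gamma_iz}{z^T\Sigma z}\Big)^2 .\tag{4}$$
The constant $B$ does not involve $W$. It is positive because $\frac1N\sum_iz^T\Sigma\Gamma_iz=\sigma\|H^{-1/2}A\Sigma z\|^2$.

**Remark 1.** The point $x^\circ$ is the unique minimizer of $\max_{m\in S\cup\{1\}}J(\cdot,\theta_m)$, since this function dominates $F(\cdot,q^\circ)$ and equals it at $x^\circ$. Also $\sigma Aq_S^\circ=-\nabla J(x^\circ,\theta_1)\neq0$. Hence each $S$ supports at most one regular trap. For $M=2$ there is at most one trap, and it is regular.

Traps are not exceptional. Under shared uncertainty with $M=2$, the intermediate value theorem gives one whenever each candidate predicts a strictly lower cost than the other at its own minimizer.

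## III. Convergence Analysis

We first identify the possible limits and then decide which traps can be reached. Gaussian likelihood ratios violate the boundedness assumption of [1], so we do not use the theorems proved there.

A bar denotes an average over agents. Norms of matrices of states are Frobenius norms. We write $\mathbb E_t$ for expectation given $\mathcal F_t=\sigma(\xi_s:s<t)$, and $C$ for deterministic constants that do not depend on time.

We use three standard facts (see [16]).

- A square-integrable martingale $Z$ converges a.s. on $\{\langle Z\rangle_\infty<\infty\}$, and is $o(\langle Z\rangle_t)$ a.s. on the complement.
- A nonnegative supermartingale started at $1$ has supremum at least $k$ with probability at most $1/k$ (Ville).
- For $\mathcal E\in\mathcal F_\infty$, $\mathbb P(\mathcal E\mid\mathcal F_t)\to1_{\mathcal E}$ a.s. (Lévy).

### A. Belief Convergence

Let $\ell_{im,t}=\log(q_{i,t}(\theta_1)/q_{i,t}(\theta_m))$ and $D_{im,t}=D_{im}(x_{i,t})$. By (1),
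$$\ell_{im,t+1}=\sum_jw_{ij}\big[\ell_{jm,t}+\alpha_t(\tfrac12D_{jm,t}^2-D_{jm,t}\xi_{j,t})\big].\tag{5}$$
Averaging gives $\bar\ell_{m,t}=I_{m,t}-Z_{m,t}$, where
$$I_{m,t}=\frac1{2N}\sum_{s<t}\alpha_s\sum_iD_{im,s}^2,\qquad Z_{m,t}=\frac1N\sum_{s<t}\alpha_s\sum_iD_{im,s}\xi_{i,s}.\tag{6}$$

**Lemma 1.** *The decisions stay in a deterministic ball. Almost surely, all beliefs converge to a common $\tilde q$ with $\tilde q(\theta_1)>0$. Moreover, $\tilde q(\theta_m)>0$ if $I_{m,\infty}<\infty$, and $\ell_{im,t}/I_{m,t}\to1$ otherwise.*

*Proof.* For large $t$, (2) gives $\max_i\|x_{i,t+1}\|\le(1-\mu\alpha_t)\max_i\|x_{i,t}\|+C\alpha_t$. So the decisions and the $D_{im,t}$ are bounded.

Almost surely $\|\xi_t\|\le\log t$ for large $t$. Then (5) and $\rho<1$ give $\ell_{im,t}-\bar\ell_{m,t}\to0$. Since $\langle Z_m\rangle_t\le2I_{m,t}$, the martingale $Z_m$ converges if $I_{m,\infty}<\infty$, and is $o(I_{m,t})$ otherwise. ∎

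The next lemma says that the average log-odds can hardly move backwards.

**Lemma 2.** *For all large $s$ and all $a>0$,*
$$\mathbb P\big(\inf_{t\ge s}\bar\ell_{m,t}\le\bar\ell_{m,s}-a\alpha_s\mid\mathcal F_s\big)\le e^{-a}.$$

*Proof.* For $t\ge s$ put $k=\alpha_t/(N\alpha_s)\le1$. By (6),
$$\mathbb E_t\,e^{-(\bar\ell_{m,t+1}-\bar\ell_{m,t})/\alpha_s}=\exp\Big(\frac{k^2-k}2\sum_iD_{im,t}^2\Big)\le1.$$
The claim follows from Ville's inequality. ∎

### B. Decision Convergence

**Theorem 1.** *Almost surely, $x_{i,t}\to\tilde x=x^*(\tilde q)$ for all $i$, and the following hold.*

1. *For $m\notin S(\tilde x)\cup\{1\}$ there is $c>0$ such that $q_{i,t}(\theta_m)\le\exp(-c\sum_{s<t}\alpha_s)$ for large $t$.*
2. *Either $\tilde x=x_*$, or $(\tilde x,\tilde q)$ is a trap and $(x_{i,t}-\bar x_t)/\alpha_t\to v_i$.*

*Proof.* Let $e_t$ have rows $(x_{i,t}-\bar x_t)^T$, and let $G_t$ have rows $\nabla F_i(x_{i,t},q_{i,t+1})^T$. By (2),
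$$e_{t+1}/\alpha_{t+1}=(1+\varepsilon_t)\,\tilde W\,(e_t/\alpha_t-G_t).\tag{7}$$
Since $G_t$ is bounded, $\|e_t\|=O(\alpha_t)$. Averaging (2) gives, for large $t$,
$$\|\bar x_{t+1}-\tilde x\|\le(1-\mu\alpha_t)\|\bar x_t-\tilde x\|+C\alpha_t\big(\|e_t\|+\max_i\|q_{i,t+1}-\tilde q\|\big).\tag{8}$$
The last term is $o(\alpha_t)$ and $\sum\alpha_t=\infty$, so $x_{i,t}\to\tilde x$.

If $m\notin S(\tilde x)\cup\{1\}$, then $I_{m,t}/\sum_{s<t}\alpha_s$ has a positive limit, and Lemma 1 gives part 1. Hence $(\tilde x,\tilde q)$ is a trap unless $\tilde x=x_*$. At a trap $G_t\to G$, so (7) gives $e_t/\alpha_t\to v$. ∎

Now fix a regular trap, and regard $\ell_{i,t}$, $\bar\ell_t$ and $D_{i,t}$ as vectors in $\mathbb R^S$. Let $\ell^\circ$ be the log-odds of $q^\circ$, and put $u_t=\bar\ell_t-\ell^\circ$. Let $q[u]$ be the belief on $S\cup\{1\}$ with log-odds $\ell^\circ+u$, and put $X(u)=x^*(q[u])$.

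By the implicit function theorem, $X$ is $C^1$ and Lipschitz, with $X'(0)=\sigma H^{-1}A\Sigma$. Define the disagreement and the tracking error by
$$\Delta_t=\|e_t\|+\|\ell_t-\mathbf 1\bar\ell_t^T\|,\qquad E_t=\|\bar x_t-X(u_t)\|+\Delta_t .$$
Then, deterministically as $u_t\to0$,
$$\|D_{i,t}-\Gamma_iu_t\|\le o(\|u_t\|)+CE_t.\tag{9}$$

Put $\chi=0$ if $M=2$ and $WG=0$, and $\chi=1$ otherwise. Let $n_t=\|u_t\|+E_t+\chi\alpha_t$. Let $s^+$ be the least $t$ with $\sum_{j=s}^{t-1}\alpha_j\ge1$. The next lemma, proved in the Appendix, controls the lag on the block $[s,s^+]$.

**Lemma 3.** *There are constants $\vartheta\in(\frac12,1)$ and $K_0\ge1$, and increasing events $\Omega_T$ with $\mathbb P(\Omega_T^c\mid\mathcal F_T)\le C/T$, with the following property. Given $\eta\in(0,1)$, put*
$$P_t=\max\{\eta\|u_t\|,K_0\chi\alpha_t\},\qquad R_t=\max\{E_t,P_t\}.$$
*Let $\delta$ be small enough and $T$ large enough. Suppose that $\Omega_T$ holds, $s\ge T$, $0<n_s\le\delta$, and $q_{i,t+1}(\theta_m)\le\alpha_t$ for all $i$, $m\notin S\cup\{1\}$ and $t\in[s,s^+)$. Then, for $t\in[s,s^+]$,*
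$$\|u_t-u_s\|\le(1-\vartheta)R_s,\qquad E_t\le2R_s,\qquad E_{s^+}\le\vartheta R_s .$$

**Lemma 4.** *Let $\chi=1$, $p<1$ and $\eta\in(0,1)$. Almost surely on $\{\tilde q=q^\circ\}$, we have $E_t\le4P_t$ for all large $t$.*

*Proof.* On this event $n_t\to0$. By Theorem 1, Lemma 3 applies to all late blocks. Also $\alpha_{s^+}/\alpha_s\to1$, because $\varepsilon_t=o(\alpha_t)$.

Follow consecutive blocks. While $E_s>P_s$, each block multiplies $E_s$ by at most $\vartheta$. Since $P_s\ge K_0\alpha_s$, this cannot continue forever. Once $E_s\le P_s$, we have $R_s=P_s$ and $P_t\ge\vartheta P_s$ throughout the block. Hence $E_t\le4P_t$ on the block and $E_{s^+}\le P_{s^+}$, so the argument repeats. ∎

### C. Escape from Traps

**Theorem 2.** *Let $(x^\circ,q^\circ)$ be a regular exposed trap. If $\liminf t\alpha_t^2\gamma(t)>1/B$, then $\mathbb P(\tilde q=q^\circ)=0$.*

*Proof.* The hypotheses force $p\le\frac12$ and $\chi=1$. Let $\mathcal E=\{\tilde q=q^\circ\}$, and put
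$$z_t=u_t/\alpha_t,\qquad Y_{i,t}=D_{i,t}/\alpha_t,\qquad\lambda_t=\varepsilon_t/\alpha_t^2,\qquad r(z)=(1+z^T\Sigma z)^{1/2}.$$
By (6), with squares taken coordinatewise,
$$z_{t+1}=(1+\varepsilon_t)\Big[z_t+\frac{\alpha_t^2}{2N}\sum_iY_{i,t}^2-\frac{\alpha_t}N\sum_iY_{i,t}\xi_{i,t}\Big].\tag{10}$$
We derive three properties of the paths in $\mathcal E$, and then show that they cannot hold for long.

*Step 1: Paths that converge to the trap.* There is a constant $C_1$ with the following property. For any $\eta\in(0,1)$ and any $K'$, almost surely on $\mathcal E$ and for all large $t$:

- (P1) $z_{m,t}\le1$ for all $m\in S$.
- (P2) $\|Y_{i,t}-\Gamma_iz_t\|\le\eta\|z_t\|+C_1$ for all $i$.
- (P3) If $r(z_t)\le K'$, then $\sum_iY_{im_0,t}^2\ge c_0$.

If $z_{m,t}>1$, Lemma 2 gives $\mathbb P(\mathcal E\mid\mathcal F_t)\le e^{-1}$. So (P1) follows from Lévy's theorem. Property (P2) follows from (9) and Lemma 4, used with a smaller $\eta$.

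When $r(z_t)\le K'$, Lemma 4 shows that $a_t=(\bar x_t-x^\circ)/\alpha_t$ is bounded. By Theorem 1,
$$Y_{im_0,t}=\nabla D_{im_0}(x^\circ)^T(a_t+v_i)+o(1).$$
Now (3) gives (P3).

*Step 2: Choice of constants.* Fix $c$ and $B_0$ with $\liminf t\alpha_t^2\gamma(t)>c>1/B_0>1/B$. For a smooth $f$, with derivatives evaluated at $z_t$, define
$$\mathcal Lf=\nabla f^T\Big(\lambda_tz_t+\frac1{2N}\sum_iY_{i,t}^2\Big)+\frac1{2N^2}\sum_iY_{i,t}^T\nabla^2f\,Y_{i,t},\qquad\mathcal Qf=\frac1{N^2}\sum_i(Y_{i,t}^T\nabla f)^2 .$$
These satisfy $\mathcal L\varphi(f)=\varphi'(f)\mathcal Lf+\frac12\varphi''(f)\mathcal Qf$.

Under (P2) we have $\|Y_{i,t}\|\le Cr$, and (4) gives $\sqrt{\mathcal Qr}\ge\sqrt B\,(r^2-1)/r-C(\eta r+1)$. Fix $\eta$ small and $K$ large so that
$$\mathcal Qr\ge B_0r^2\quad\text{when }r\ge K.\tag{11}$$

Next let $\psi=-(2-z_{m_0})^2-\eta_1\log r$. Under (P2),
$$Y_{i,t}^T\nabla\psi=2(2-z_{m_0,t})Y_{im_0,t}+O(\eta_1).$$
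Fix $\eta_1>0$ so small that $\mathcal Q\psi\ge c_0/N^2$ whenever (P1), (P2) and $\sum_iY_{im_0,t}^2\ge c_0$ hold. Then fix $\psi_0$ and $K'$ such that
$$\{r\le K\}\subseteq\{\psi\ge-\psi_0\}\subseteq\{r\le K'\}.$$

*Step 3: An occupation inequality.* For large $T$ put $\Lambda=\gamma(T)/(2c)$ and $\kappa=2\Lambda/B_0$. On $[T,T^2]$ we have $0\le\lambda_t\le\Lambda$ and $\alpha_t^2\ge1/(2\Lambda t)$. Moreover,
$$e^{O(\Lambda)}=(\log T)^{o(1)},\qquad\Lambda^\kappa=(\log T)^{1/(cB_0)+o(1)}.\tag{12}$$

Let $\tau$ be the first $t\in[T,T^2)$ at which one of (P1)–(P3) fails, and let $\tau=T^2$ if there is none. Define the measure
$$\nu(\cdot)=\mathbb E\sum_{T\le t<\tau}\alpha_t^2\,1\{z_t\in\cdot\}.$$
Then
$$\mathbb P(\mathcal E)\le\liminf_T\mathbb P(\tau=T^2)\le\liminf_T\frac{2\Lambda\,\nu(\mathbb R^S)}{\log T}.\tag{13}$$

Suppose that $0<f\le1$, that the derivatives of $f$ up to order three are bounded by $C\Lambda^3$, and that $\{f\ge a\}\subseteq\{r\le C\Lambda\}$. If $t<\tau$ and $f(z_t)\ge a$, Taylor's formula and (10) give
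$$\mathbb E_tf(z_{t+1})-f(z_t)=\alpha_t^2\mathcal Lf+O(\alpha_t^3\Lambda^6).$$
If $f(z_t)<a$, then $\max\{f,a\}$ cannot decrease in the next step. Summing the increments of $\max\{f,a\}$ gives, for large $T$,
$$\mathbb E\sum_{T\le t<\tau}\alpha_t^2\,(\mathcal Lf-T^{-p/2})\,1\{f(z_t)\ge a\}\le1.\tag{14}$$
By (12), the term $T^{-p/2}$ is negligible in both applications below.

*Step 4: The inner region.* Before $\tau$, on $\{\psi\ge-\psi_0\}$, we have $\mathcal L\psi\ge-C\Lambda$ and $\mathcal Q\psi\ge c_0/N^2$. Take $f=e^{\kappa_1\psi}$, where $\kappa_1$ is a large constant multiple of $\Lambda$. On this set,
$$\mathcal Lf=f\,(\kappa_1\mathcal L\psi+\tfrac12\kappa_1^2\mathcal Q\psi)\ge f\ge e^{-\kappa_1\psi_0}.$$
Thus (14) gives $\nu(r\le K)\le e^{O(\Lambda)}$.

*Step 5: The middle region.* Before $\tau$ we have $\mathcal Lr\le\Lambda r+Cr^2$. Let $\varphi(r)=r^{-\kappa}e^{-C_2r}$ and $k=\kappa/r+C_2$, so that $\varphi'=-k\varphi$ and $\varphi''\ge k^2\varphi$. For $r\ge K$ and a large constant $C_2$, (11) gives
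$$\mathcal L\varphi\ge k\varphi\,(\tfrac12kB_0r^2-\Lambda r-Cr^2)=k\varphi\,(\tfrac12B_0C_2-C)\,r^2\ge\varphi .$$
For $r\le K$ we have $\mathcal L\varphi\ge-C\Lambda^2$. Fix any constant $K_2$ and apply (14) with $a=\varphi(K_2\Lambda)$. Together with Step 4, this gives
$$\nu(r\le K_2\Lambda)\le\nu(r\le K)+\frac{2\big(1+C\Lambda^2\nu(r\le K)\big)}{\varphi(K_2\Lambda)}\le\Lambda^\kappa e^{O(\Lambda)}.\tag{15}$$

*Step 6: The outer region.* Let $U_t=\sum_{m\in S}(2-z_{m,t})$. Before $\tau$, (P1) gives $U_t\ge1$ and $r/C\le U_t\le Cr$. By (10),
$$\mathbb E_tU_{t+1}-U_t\le\alpha_t^2\Big(\Lambda U_t-\frac1{2N}\sum_i\|Y_{i,t}\|^2\Big).$$
By (11), there is $c_1>0$ with $\frac1{2N}\sum_i\|Y_{i,t}\|^2\ge2c_1U_t^2$ when $r\ge K$.

Let $\Phi(U)=-1/U$ for $U\ge1$ and $\Phi(U)=U-2$ for $U<1$. This function is concave and negative. By Jensen's inequality, the conditional increment of $\Phi(U_t)$ is at most $\Lambda\alpha_t^2$. If $K_2$ is large, it is at most $-c_1\alpha_t^2$ when $r>K_2\Lambda$.

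Since the $D_{i,t}$ are bounded, (10) and (P1) give $\Phi(U_\tau)\ge-C(1+\|\xi_{\tau-1}\|)$ on $\{\tau>T\}$. Also $\mathbb E\max_{t<T^2}\|\xi_t\|\le C\sqrt{\log T}$. Summing the increments yields
$$c_1\,\nu(r>K_2\Lambda)\le\Lambda\,\nu(r\le K_2\Lambda)+C\sqrt{\log T}.$$

Combining this with (12) and (15),
$$\nu(\mathbb R^S)\le(\log T)^{1/(cB_0)+o(1)}+C\sqrt{\log T}.$$
Since $cB_0>1$, (13) gives $\mathbb P(\mathcal E)=0$. ∎

**Remark 2.** The proof shows why the threshold does not depend on $W$. Exposure is used only in Step 4, which costs a factor $e^{O(\Lambda)}$. The dominant factor $\Lambda^\kappa$ is the cost of first coming within $O(\alpha_t)$ of the trap, and it is set by the observation noise.

### D. Capture by Traps

**Theorem 3.** *Let $M=2$, let $(x^\circ,q^\circ)$ be a trap, and suppose $D_{i2}(x_{i,0})\ne0$ for some $i$. Then $\mathbb P(\tilde x=x^\circ)>0$ in each of the following cases:*

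1. *$WG=0$, which always holds for exact averaging $W=\frac1N\mathbf 1\mathbf 1^T$;*
2. *$\limsup t\alpha_t^2\gamma(t)<1/B$.*

*Proof.* Here $u_t$ is scalar and $B=N^{-2}\sum_i\Gamma_i^2$. Fix $B_2>B_1>B$. In case 2, choose them together with $c$ so that $\limsup t\alpha_t^2\gamma(t)<c<1/B_2$.

Put $\zeta_t=(u_{t+1}-u_t)/|u_t|$. By (6) and (9), we can fix $\eta$, and then $\delta$ admissible in Lemma 3, so that $0<|u_t|\le\delta$ and $E_t\le4\eta|u_t|$ imply
$$\mathbb E_t\zeta_t\le C\alpha_t|u_t|,\qquad\mathbb E_t\zeta_t^2\le B_1\alpha_t^2,\qquad|\zeta_t|\le C\alpha_t(1+\|\xi_t\|).\tag{16}$$

*Step 1: Reaching a neighborhood.* For all large $T$, the event
$$\mathcal A_T=\{-\delta/4<u_T<-\delta/8,\ E_T<\eta|u_T|\}$$
has positive probability. To see this, choose $\xi_0$ so that $u_1=-\delta/6$, and choose $\xi_{i,t}=D_{i,t}/2$ for $t\ge1$. Then $u_t$ stays constant, and (5), (7) and (8) give $E_t\to0$. The claim follows because the state at time $T$ is continuous in the noise, which has a positive density.

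From now on we condition on $\mathcal F_T$ and work on $\mathcal A_T$. Put $K_1=K_0/\eta$. Let $\tau$ be the first $t\ge T$ at which one of the following fails:
$$\text{(a) }u_t\ge-\delta/3,\qquad\text{(b) }u_t<-K_1\chi\alpha_t,\qquad\text{(c) }E_t\le4\eta|u_t|.$$
For large $T$ we have $\tau>T$. We show that $\mathbb P(\tau<\infty\mid\mathcal F_T)\to0$ uniformly on $\mathcal A_T$.

*Step 2: Conditions (a) and (c).* By Lemma 2, the probability that (a) ever fails is at most $e^{-\delta/(12\alpha_T)}$.

On $\Omega_T$, follow consecutive blocks from $T$. Suppose a block starts at $s<\tau$ with $E_s\le\eta|u_s|$. Then $R_s=\eta|u_s|$ and $0<n_s\le3|u_s|\le\delta$. Lemma 3 gives $u_t\le\vartheta u_s<0$ and (c) throughout the block. It also gives $E_{s^+}\le\eta|u_{s^+}|$.

By induction, on $\Omega_T\cap\{\tau<\infty\}$, condition (c) holds at $\tau$ and $u_\tau<0$. This proves the claim when $\chi=0$.

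*Step 3: Condition (b).* Let $\chi=1$, so that case 2 applies and $p\ge\frac12$. Put
$$z_t=\frac{u_t}{\alpha_t},\qquad\Lambda_t=\frac{\gamma(t)}{2c},\qquad\kappa_t=\frac{2\Lambda_t}{B_2},\qquad V_t=\min\{1,(K_1/|z_t|)^{\kappa_t}\}.$$
For large $t$, the exponent $\kappa_t$ increases, $\varepsilon_t\ge\Lambda_t\alpha_t^2$, and $\alpha_t^2\le1/t$.

Let $t<\tau$. The event $\|\xi_t\|>\log t$ has probability at most $t^{-2}$. Outside it, $\kappa_t|\zeta_t|=o(1)$ and
$$V_{t+1}\le V_t(1+\varepsilon_t)^{-\kappa_t}(1-\zeta_t)^{-\kappa_t}\le V_t(1+\varepsilon_t)^{-\kappa_t}\big[1+\kappa_t\zeta_t+(\tfrac12+o(1))\kappa_t^2\zeta_t^2\big].$$
The bracket is positive for every real $\zeta_t$. Since $\frac12\kappa_tB_1=\Lambda_tB_1/B_2$, (16) gives a constant $c_2>0$ with
$$\mathbb E_tV_{t+1}\le V_t\exp\big(\kappa_t\alpha_t^2(C|z_t|-c_2\Lambda_t)\big)+t^{-2}.$$

The exponent is positive only if $|z_t|>c_2\Lambda_t/C$, and it never exceeds $C\kappa_t\alpha_t\delta\le1$. Therefore
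$$\mathbb E_tV_{t+1}-V_t\le2CK_1\kappa_t\alpha_t^2\Big(\frac{CK_1}{c_2\Lambda_t}\Big)^{\kappa_t-1}+t^{-2}\le\frac{(\log t)^{-1/(cB_2)+o(1)}}t .$$
The right side is summable because $cB_2<1$. Also $V_T\to0$ uniformly on $\mathcal A_T$. By optional stopping, $\mathbb P(\tau<\infty,V_\tau=1\mid\mathcal F_T)\to0$. If (b) fails at $\tau$ while $u_\tau<0$, then $V_\tau=1$. This proves the claim.

*Step 4: The limit.* We have shown that, with positive probability, $u_t$ stays bounded. On that event $\tilde q(\theta_2)>0$.

If $\tilde x=x_*$ there, then $x_*$ would minimize both $J(\cdot,\theta_1)$ and $J(\cdot,\theta_2)$, and no trap could exist. By Theorem 1 the limit is therefore a trap, which is unique by Remark 1. ∎

### E. Convergence to the True Solution

We first check that the hypotheses of Theorem 2 are generic under shared uncertainty.

**Lemma 5.** *Let $W\ne\frac1N\mathbf 1\mathbf 1^T$, and let*
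$$J_i(x,\theta_m)=h_i(x)+b_i^Tx+g(x,\theta_m)+k_m,$$
*where the $h_i$ and $g(\cdot,\theta_m)$ are $C^2$. For almost every $k\in\mathbb R^M$ and almost every $(b_i)$ with $\sum_ib_i=0$, every trap is regular and exposed.*

*Proof.* Fix $S$. For $\ell\in\mathbb R^S$, let $X_S(\ell)$ be the optimal decision under the belief on $S\cup\{1\}$ with log-odds $\ell$. It does not depend on $b$ or $k$. A trap with support $S$ solves
$$\Psi(\ell):=\big(g(X_S(\ell),\theta_m)-g(X_S(\ell),\theta_1)\big)_{m\in S}=(k_1-k_m)_{m\in S}.$$
The map $\Psi:\mathbb R^S\to\mathbb R^S$ is $C^1$, with Jacobian $\sigma^2A^TH^{-1}A\Sigma$ at the trap. By Sard's theorem its critical values form a null set. Hence $A$ has full column rank for almost every $k$.

By Remark 1, $x^\circ$ does not depend on $k_m$ for $m\notin S\cup\{1\}$. So $S=S(x^\circ)$ for almost every $k$. For such $k$ all traps are regular, and there are finitely many.

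Fix one of them and $m_0\in S$. The vector $a=\nabla D_{im_0}(x^\circ)$ is nonzero and independent of $i$. Since $\mathbf 1^Tv=0$, condition (3) means $va\ne0$, which is equivalent to $WGa\ne0$. The map $b\mapsto Ga$ is affine and onto $\mathbf 1^\perp$, and $W$ does not vanish on $\mathbf 1^\perp$. Thus (3) holds for almost every $b$. ∎

The preceding results combine as follows.

**Theorem 4.** *Suppose that every trap is regular and exposed. Let $c^*$ be the largest value of $1/B$ over the traps, or $0$ if there are none. If*
$$\liminf_{t\to\infty}\ t\alpha_t^2\,\frac{\log\log t}{\log\log\log t}>c^*,$$
*then $x_{i,t}\to x_*$ almost surely for every $i$. If also $S(x_*)=\emptyset$, then $q_{i,t}(\theta_*)\to1$ and $\|x_{i,t}-x_*\|=O(\alpha_t)$ almost surely.*

*Conversely, let $M=2$ and $D_{i2}(x_{i,0})\neq0$ for some $i$. If the corresponding $\limsup$ is less than $c^*$, then convergence to $x_*$ fails with positive probability.*

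*Proof.* There are finitely many traps, so Theorems 1 and 2 give $\tilde x=x_*$.

If $S(x_*)=\emptyset$, part 1 of Theorem 1 and $p\le\frac12$ show that the last term of (8) is $O(\alpha_t^2)$. Since $\varepsilon_t=o(\alpha_t)$, the rate follows. The converse is Theorem 3. ∎

**Remark 3.** For $\alpha_t\sim at^{-p}$, the sufficient condition holds for all $p\le\frac12$ and all $a>0$. The agents therefore need not know $c^*$. With $p=\frac12$ and $S(x_*)=\emptyset$, the excess cost is $O(1/t)$. When $M=2$ and a trap exists, the converse covers every $p>\frac12$, including the stepsizes of [1].

## IV. Examples

Both examples are evaluated in closed form, with $d=1$. We assume that $D_{i2}(x_{i,0})\ne0$ for some $i$.

### A. Locating a Source

Let $J_i(x,\theta)=\frac12(x-\theta)^2+b_ix$, where $\sum_ib_i=0$ and $b\ne0$. Take $\theta_1=1$ and $\theta_2=-1$, so that $x_*=1$. The trap is $x^\circ=0$, $q^\circ=(\frac12,\frac12)$. Here
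$$A_i=2/\sigma,\qquad H=1,\qquad\Sigma=\tfrac14,\qquad G=b,\qquad B=\frac1{N\sigma^2}.$$

Take $W=(1-s)\frac1N\mathbf 1\mathbf 1^T+sI$, so that $WG=sb$. For every $s\in(0,1)$, however small, the critical stepsize is
$$\alpha_t=\sigma\sqrt{\frac{N\log\log\log t}{t\,\log\log t}}.$$
If this sequence is multiplied by a constant greater than one, the agents reach $x_*$ almost surely. If the constant is less than one, they converge to $0$ with positive probability. For $s=0$, they converge to $0$ with positive probability under every stepsize allowed by Assumption 3.

### B. The Quadratic Problem of [1]

Let $J_i(x,\theta)=(\theta x-d_i)^2$, where the $d_i$ are not all equal and have nonzero mean. The candidates are confounded only at $x=0$, and $x^*(q)=0$ exactly when $\theta$ has mean zero under $q$.

If all candidates are positive, as in [1], there is no trap. Theorem 1 then proves the convergence observed in that experiment, although the identifiability assumption fails.

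If there are two candidates of opposite signs, $x=0$ is a trap and every local gradient vanishes there. Thus $G=0$. By Theorem 3, the agents are trapped with positive probability for every network and every admissible stepsize. Different costs are therefore not enough for escape: in this example the agents do not disagree at the trap itself.

## V. Conclusion

The consensus error of distributed fractional Bayesian learning can replace identifiability at every decision. It does so above a stepsize threshold slightly below $t^{-1/2}$, even where its direct contribution to the log-odds is summable. For two candidates the threshold constant is exact, and exact averaging fails at every admissible stepsize.

We have not settled the case of equality in the threshold, the optimality of $c^*$ for $M>2$, or the behavior at traps covered by neither Theorem 2 nor Theorem 3.

## References

[1] Y. Yang, J. Lei, G. Wen and Y. Hong, "Distributed fractional Bayesian learning for adaptive optimization," arXiv:2404.11354.

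[2] A. McLennan, "Price dispersion and incomplete learning in the long run," *J. Econ. Dyn. Control*, vol. 7, 1984.

[3] J. M. Harrison, N. B. Keskin and A. Zeevi, "Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution," *Management Science*, vol. 58, 2012.

[4] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, vol. 3, 1982.

[5] T. Kaji, M. Kandori and Y. Yamamoto, "Persistent misperception with correctly specified models, Part I: General smooth policy," arXiv:2611.39026.

[6] M. Wu, S. Amin and A. Ozdaglar, "Multi-agent Bayesian learning with best response dynamics: Convergence and stability," arXiv:2109.00719.

[7] A. Lalitha, T. Javidi and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] K. Yuan, Q. Ling and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

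[9] L. Versini, P. Mangold and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[10] Z. Wang and M. Johansson, "Decentralized SGD with controlled disagreement finds flatter minima," arXiv:2602.02899.

[11] C. Shi, H. Xu, W. Xiong and C. Shen, "(Almost) free incentivized exploration from decentralized learning agents," arXiv:2110.14628.

[12] J. Woo, G. Joshi and Y. Chi, "Exploration via exploitation: The blessing of reward diversity in personalized federated RL," arXiv:2611.12964.

[13] R. Pemantle, "When are touchpoints limits for generalized Pólya urns?" *Proc. Amer. Math. Soc.*, vol. 113, 1991.

[14] K. Karatapanis, "One-dimensional system arising in stochastic gradient descent," arXiv:1802.06760.

[15] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, 1988.

[16] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

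## Appendix: Proof of Lemma 3

*The noise event.* Let $s$ be large with $n_s>0$, and put $k=1/(n_s\sqrt{\alpha_s})$. Apply Ville's inequality to the martingales
$$\exp\big(\pm k(Z_{m,t}-Z_{m,s})-\tfrac12k^2(\langle Z_m\rangle_t-\langle Z_m\rangle_s)\big),\qquad t\ge s.$$
Outside an event of conditional probability at most $2|S|s^{-2}$, for all $m\in S$ and $t\ge s$,
$$|Z_{m,t}-Z_{m,s}|\le\sqrt{\alpha_s}\Big(2n_s\log s+\frac1{n_s}\sum_{j=s}^{t-1}\alpha_j\sum_iD_{im,j}^2\Big).\tag{17}$$
Let $\Omega_T$ be the event that, for every $s\ge T$, we have $\|\xi_s\|\le\log s$, and (17) holds if $n_s>0$. A union bound gives $\mathbb P(\Omega_T^c\mid\mathcal F_T)\le C/T$.

*One-step estimates.* Assume the hypotheses of the lemma. For $j\in[s,s^+)$ put $a_j=\alpha_jn_j\log j$. Since $\|D_{i,j}\|\le C\min\{n_j,1\}$, the terms multiplied by $\alpha_j$ in (5) contribute at most $Ca_j$. Hence
$$\|q_{i,j+1}-q[u_j]\|\le C(\Delta_j+a_j+\chi\alpha_j),$$
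where the last term accounts for the candidates outside $S\cup\{1\}$. The same bound holds for the distance between row $i$ of $G_j$ and $\nabla F_i(\bar x_j,q[u_j])^T$. In particular $\|G_j-G\|\le Cn_j$. Also $\|\tilde WG\|\le C\chi$.

Put $\beta_j=\|\bar x_j-X(u_s)\|$. From (5), (7) and the average of (2), we obtain
$$\Delta_{j+1}\le\rho\Delta_j+C(a_j+\chi\alpha_j),\tag{18}$$
$$\beta_{j+1}\le(1-\mu\alpha_j)\beta_j+C\alpha_j\big(\|u_j-u_s\|+\Delta_j+a_j+\chi\alpha_j\big).\tag{19}$$

*Induction over the block.* We claim that there is a constant $C_0$ with the following property. For every $\omega\in(0,1)$, if $\delta$ is small and $T$ is large, then for $t\in[s,s^+]$,
$$\|u_t-u_s\|\le\omega n_s,\qquad E_t\le e^{-\mu\sum_{j=s}^{t-1}\alpha_j}E_s+\omega n_s+C_0\chi\alpha_s.\tag{20}$$

This is clear for $t=s$. Suppose it holds on $[s,t)$. Then $n_j\le(3+C_0)n_s$ on $[s,t)$. Below, $o(n_s)$ denotes a term whose ratio to $n_s$ tends to zero uniformly as $\delta\to0$ and $T\to\infty$, with $C_0$ fixed.

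The stepsizes in the block sum to at most $2$. So (6) and (17) give $\|u_j-u_s\|=o(n_s)$ for $j\le t$. Since $a_j=o(n_s)$ for $j<t$, (18) gives
$$\Delta_j\le\rho^{\,j-s}\Delta_s+C\chi\alpha_s+o(n_s)\qquad(j\le t).$$
Substitute this in (19) and use $\sum_j\alpha_j\rho^{\,j-s}\Delta_s=o(n_s)$. This gives
$$\beta_t\le e^{-\mu\sum_{j=s}^{t-1}\alpha_j}\beta_s+C\chi\alpha_s+o(n_s).$$

Now $E_t\le\beta_t+\Delta_t+C\|u_t-u_s\|$, and $\rho\le e^{-\mu\alpha_j}$ for large $T$. The constants multiplying $\chi\alpha_s$ above do not depend on $C_0$. Taking $C_0$ to be their sum proves (20).

*Conclusion.* Put
$$\omega_0=\frac{1-e^{-\mu}}4,\qquad\vartheta=1-2\omega_0,\qquad K_0=\max\{1,C_0/\omega_0\},\qquad\omega=\frac{\eta\omega_0}3.$$
Since $n_s\le3R_s/\eta$, both $\omega n_s$ and $C_0\chi\alpha_s$ are at most $\omega_0R_s$. Then (20) gives $\|u_t-u_s\|\le(1-\vartheta)R_s$ and $E_t\le2R_s$. At $t=s^+$ it gives $E_{s^+}\le(e^{-\mu}+2\omega_0)R_s=\vartheta R_s$. ∎
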